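# Trading Channels for Depth in Sequentially Boosted Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Ash, Langford and Schapire train a residual network one block at a time and interpret the procedure as boosting over many channels. Their depth bound, $O(\gamma^{-2}\log(1/\varepsilon))$, does not depend on the number of channels. We determine how much channels can help when modules come from a black-box weak learner with edge $\gamma$ and are mixed linearly into $n$ channels. The answer is governed by the Kolmogorov widths $\delta_n$ of the module class. Every class has a small enlargement on which any booster needs $\Omega(\delta_{n+1}^2/\gamma^2)$ blocks to fit the sample. Conversely, for every class, $4n$ channels and $\tilde O(\delta_n^2/\gamma^2+n)$ blocks suffice. For decision trees of constant size on a constant number of features, the optimal worst-case depth is $\tilde\Theta(1/(n\gamma^2)+1/\gamma)$. In particular, boosters with a constant number of channels need $\Omega(\gamma^{-2})$ blocks even for Boolean modules of constant VC dimension.

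## 1 Introduction

What do the channels of a residual network contribute when its blocks are trained one at a time? Can a wider network be boosted in fewer blocks, and if so, in how many fewer?

Huang et al. (2018) showed that a ResNet (He et al., 2016) can be trained from the bottom up in the manner of a boosting algorithm. Each new module adds its output to a vector of $n$ channels, an auxiliary linear classifier is refitted on the channels, and the module is never revisited. Their algorithm, BoostResNet, has training error at most $e^{-T\gamma^2/2}$ after $T$ blocks, under a weak learning condition with parameter $\gamma$. They contrast this *multi-channel* boosting with AdaNet (Cortes et al., 2017), whose top classifier is wired to every layer. The bound, however, does not involve $n$. It equals the bound for AdaBoost (Freund & Schapire, 1997), which has one channel.

Channels let a booster postpone decisions. With one channel, the weight of a module relative to its predecessors is fixed on arrival. With one channel per module, all weights can be chosen at the end. A ResNet lies between these cases: it commits to $n$ linear combinations of its modules and can later recombine only those. We compute the depth that this intermediate regime requires.

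### 1.1 Summary of Results

Let $\delta_k$ be the error with which a $k$-dimensional linear space can approximate the whole module class, in $L_2$ of the worst distribution on the sample.

We prove a lower bound of $\delta_{n+1}^2/(16\gamma^2)$ blocks for every booster with $n$ channels, whatever its loss function, step sizes or computing power (Theorem 4.1). It holds for any class after an enlargement that shifts the widths by at most one index. A single channel can be decisive. For each $n$ there is a sample that $n+1$ channels fit in $n+2$ blocks, while $n$ channels have constant error for $\Omega(1/(n\gamma^2))$ blocks (Theorem 4.2).

We then give a matching algorithm. With $4k$ channels it reaches error $\varepsilon$ in $O((\delta_k^2/\gamma^2+k\,\mathrm{polylog})\log(2/\varepsilon))$ blocks (Theorem 4.4). The two bounds yield the following depths for zero training error on $m$ examples. Throughout, tildes hide powers of $\log(m/\gamma)$ and constants depending on the dimension and tree size.

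| Modules | Optimal worst-case depth | Range |
|---|---|---|
| Trees with 14 leaves on 4 features | $\tilde\Theta(n^{-1}\gamma^{-2})$ | $n\le\gamma^{-1}$ |
| A Boolean class with growth function $O(\ell^{d+1})$ | $\tilde\Theta(n^{-1/d}\gamma^{-2})$ | $n\le\gamma^{-2d/(d+1)}$ |
| A class of four-unit ReLU modules on $d+1$ inputs | $\tilde\Theta(n^{-3/d}\gamma^{-2})$ | $n\le\gamma^{-2d/(d+3)}$ |

### 1.2 Related Works

Nitanda & Suzuki (2018), Suggala et al. (2020) and Zozoulenko et al. (2025) prove convergence and risk bounds for boosting over representations. To our knowledge, no trade-off between channels and depth was known in this setting.

Freund (1995) proved that boosting needs $\Omega(\gamma^{-2})$ rounds, using a base class of unbounded VC dimension. Alon et al. (2023) showed that bounded VC dimension allows $\tilde O(1/\gamma)$ rounds with nonlinear aggregation. For weighted votes of halfspaces in $\mathbb R^d$, they proved that constant population error needs $\tilde\Omega(\gamma^{-2+2/(d+1)})$ rounds. That bound rests on the expressivity of the class, which da Cunha et al. (2026) determine more sharply for stumps and rectangles. Our obstruction is different. Short weighted votes exist on our samples, but a narrow sequential booster cannot assemble them. For zero training error, this restores the full exponent 2 in fixed dimension.

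Siegel & Xu (2022) showed that the orthogonal greedy algorithm, which retains every selected function, converges faster in squared loss on compact dictionaries. Our upper bound borrows their observation that a function near the current span yields a large gain. It also uses entropy projections (Csiszár, 1975; Kivinen & Warmuth, 1999), comparisons of volumes with widths (DeVore et al., 2013), volume-increasing swaps (Gu & Eisenstat, 1996), and Rademacher–Menshov chaining. Our lower bound extends the strategy of playing orthogonally to the running sum in balancing games (Spencer, 1977).

**Comparison with BoostResNet.** Definition 4.1 of Huang et al. requires the edges of successive classifiers to increase, and adds a covariance condition. We assume only the classical condition that each module has edge $\gamma$. Our lower bounds are black-box bounds under that condition. They make no claim about increasing edges or about an oracle that returns the best module.

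## 2 Preliminaries

The sample is $S=((x_1,y_1),\dots,(x_m,y_m))$ with $y_i\in\{\pm1\}$, and functions are identified with their values on it. A function $F$ errs on example $i$ if $y_iF(x_i)\le0$. Its *edge* under a distribution $D$ is $\mathbb E_{i\sim D}[y_iF(x_i)]$. Its exponential loss $L(F)=\frac1m\sum_ie^{-y_iF(x_i)}$ bounds its training error.

**Modules.** Let $\mathcal H$ be a class of functions with values in $[-1,1]$. A *$\gamma$-weak learner* receives a distribution $D$ and the current channels. It returns a module $h\in\mathcal H$ with edge at least $\gamma$ under $D$.

**A Residual Block.** The network has $n$ channels $g_t(x)\in\mathbb R^n$, with $g_0=0$. The input $x$ is carried along for the modules to read and is not counted. In round $t$ the booster chooses a distribution and receives a module $h_t$. It then chooses a matrix $A_t$ and a vector $v_t$, and appends the block
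$$g_t(x)=g_{t-1}(x)+A_t\,g_{t-1}(x)+v_t\,h_t(x).\tag{1}$$
Equivalently, the span $E_t$ of the channels can be any space satisfying
$$E_t\subseteq E_{t-1}+\operatorname{span}(h_t),\qquad \dim E_t\le n.$$
The training is sequential because block $t$ contains only the module of round $t$. The booster cannot take a module apart or reinsert an earlier one on its own.

**Output of the Network.** After $T$ blocks the booster outputs $F=w^\top g_T$ for a $w$ of its choice. AdaBoost and boost-by-majority are one-channel boosters. We write $T_n$ for the least depth within which some $n$-channel booster reaches zero training error against every $\gamma$-weak learner. The booster may know $S$ and $\mathcal H$, and it computes with exact real numbers.

**Widths.** For a distribution $D$ on the sample, the Kolmogorov $k$-width is
$$\delta_k(\mathcal H;D)=\min_{\dim W\le k}\ \sup_{h\in\mathcal H}\operatorname{dist}_{L_2(D)}(h,W).$$
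We put $\delta_k(\mathcal H)=\max_D\delta_k(\mathcal H;D)$. Both extrema exist by compactness, since $\delta_k(\mathcal H;D)$ is the Euclidean width of the bounded set $\sqrt D\,\mathcal H\subset\mathbb R^m$.

## 3 Signal and Noise in the Channels

Our weak learners return a small multiple of the label plus noise. Against one channel, they can make the new noise orthogonal to the old. The signal then grows like $T$ and the noise like $\sqrt T$. Against $n$ channels this appears to require $n$ orthogonality constraints, which a module with few parameters cannot meet. We show that one constraint is enough, provided the new noise is far from the span of the old.

**Definition 3.1.** A *signal–noise decomposition* is a pair of linear maps $s:\operatorname{span}\mathcal H\to\mathbb R$ and $N:\operatorname{span}\mathcal H\to L_2(\nu)$, for some distribution $\nu$, such that every $F$ with zero training error satisfies $s(F)>\|NF\|$.

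The decomposition is *$\eta$-slow for $n$ channels* if the following holds. For every distribution $D$, every subspace $W\subseteq L_2(\nu)$ with $\dim W\le n$, and every $z\in W$ with $\|z\|\le1$, some $h\in\mathcal H$ has edge at least $\gamma$ under $D$ and
$$|s(h)-\langle z,Nh\rangle|\le\eta\operatorname{dist}(Nh,W).\tag{2}$$

**Lemma 3.2.** *Suppose a decomposition is $\eta$-slow for $n$ channels. Then there is a $\gamma$-weak learner against which every booster whose channels span at most $n$ dimensions satisfies*
$$s(F)\le\eta\sqrt T\,\|NF\|\qquad\text{for all }T\le\eta^{-2}\text{ and }F\in E_T.$$
*In particular, $T_n>\eta^{-2}$.*

The proof is in Appendix A. This weak learner is deterministic and keeps no state. The bound therefore holds for every run of a randomized booster as well.

## 4 The Depth of Multi-Channel Boosting

### 4.1 Lower Bounds

Let $\Xi$ be a finite set and $\mathcal U\subseteq[-1,1]^\Xi$ a nonempty compact class. The *doubled sample* consists of the points $(\xi,y)\in\Xi\times\{\pm1\}$, each labeled by its last coordinate. For $0<\gamma\le1/2$ define
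$$\mathcal U^+=\{\gamma y+c_1u_1(\xi)+c_2u_2(\xi):\ u_1,u_2\in\mathcal U,\ |c_1|,|c_2|\le\tfrac14\}.$$
Adding the function $y$ to an approximating space shows that $\delta_{k+1}(\mathcal U^+)\le\delta_k(\mathcal U)$. A lower bound in terms of widths needs some such enlargement, since a class with large widths could consist entirely of perfect classifiers.

**Theorem 4.1 [Depth lower bound].** *Let $\delta=\delta_{n+1}(\mathcal U)>0$. On the doubled sample there is a $\gamma$-weak learner for $\mathcal U^+$ against which every $n$-channel booster needs more than*
$$\frac{\delta^2}{16\gamma^2}$$
*blocks to reach zero training error. Up to this depth, its exponential loss under suitable fixed example weights is at least $\exp(-16T\gamma^2/\delta^2)$.*

**Theorem 4.2 [One more channel].** *Take the doubled sample over $\Xi=\{\pm1\}^{n+1}$, and let $\mathcal H=\{\gamma y+\langle a,\xi\rangle:\|a\|_1\le\frac12\}$. Then $T_{n+1}\le n+2$. Against some $\gamma$-weak learner, however, every $n$-channel booster has training error at least $3/32$ at all depths $T\le 1/(16(n+1)\gamma^2)$.*

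Both proofs are in Appendix B.

### 4.2 ChannelBoost

Our algorithm refits the exponential loss over its working channels in every round. The minimum may lie at infinity, so we record it by two functions. The next lemma is a form of the standard entropy projection; compare the decomposition lemma of Mukherjee et al. (2013).

**Lemma 4.3.** *Let $P$ be a positive distribution, and let $G$ be a linear space in which every function makes a training error. There are $\phi,\psi\in G$ with $y\psi\ge0$, and a number $\kappa$, such that*
$$Q(i)=P(i)\,e^{\kappa-y_i\phi(x_i)}\,\mathbf 1\{\psi(x_i)=0\}$$
*is a distribution under which every function in $G$ has zero edge. Moreover:*

*(a) $\mathbb E_P\,e^{-y(\phi+\lambda\psi)}\to e^{-\kappa}$ as $\lambda\to\infty$.*

*(b) If $\phi$ and $\psi$ have zero edge under $Q'$, then $\mathrm{KL}(Q'\|P)=\mathrm{KL}(Q'\|Q)+\kappa$.*

ChannelBoost has parameters $k\ge1$ and $\delta\in(0,1]$. Put $R=\lceil4\log_2(2/\delta)\rceil$ and $J=kR$. One channel holds the score $F$, initially zero. Another $2k-1$ channels hold individual modules, called *anchors*. The last $2k$ channels hold $k$ pairs of *checkpoints*. The algorithm repeats the following stage.

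> **Algorithm 1. ChannelBoost: one stage**
>
> Start with no anchors or checkpoints. Let $P(i)\propto e^{-y_iF(x_i)}$ and $Q_0=\mu_0=P$. For $j=1,\dots,J$:
>
> 1. Obtain a module $h_j$ for the distribution $Q_{j-1}$.
> 2. Let $G_j$ be the span of the anchors, the checkpoints and $h_j$. If it contains a function with no training error, output a large multiple of that function and halt.
> 3. Apply Lemma 4.3 to $(P,G_j)$ to get $Q_j,\phi_j,\psi_j,\kappa_j$. Overwrite checkpoint pair number $\lceil j/R\rceil$ with $(\phi_j,\psi_j)$.
> 4. Set $\mu_j=\max(\mu_{j-1},Q_j)$ pointwise. If its total mass exceeds 4, leave the loop.
> 5. If the $L_2(\mu_j)$ distance from $h_j$ to the span of the anchors exceeds $8\delta$, admit $h_j$ as an anchor. If there are now $2k$ anchors, evict the one closest to the span of the others.
>
> For the last round $j$, add $\phi_j+\lambda\psi_j$ to $F$, with $\lambda$ so large that $L(F)$ is multiplied by at most $e^{-\kappa_j/2}$. Clear the other channels.

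Everything written in a round, including the final update, is a linear combination of the old channels and $h_j$. Each round is therefore one block of the form (1).

**Theorem 4.4 [Training error bound].** *If $\delta_k(\mathcal H)\le\delta$, then against every $\gamma$-weak learner ChannelBoost uses $4k$ channels and reaches $L(F)\le\varepsilon$ within*
$$O\!\left(\Big(\frac{\delta^2}{\gamma^2}+k\log^3\frac{2k}{\delta}\Big)\log\frac2\varepsilon\right)$$
*blocks. The implied constant is absolute.*

The proof is in Appendix C. It works for any fixed example weights. It also treats each stage separately, so the class may change between stages. For example, modules may read the score channel nonlinearly, provided the resulting class has width at most $\delta$.

### 4.3 The Trade-off

**Corollary 4.5.** *Let $\Psi_n=\min_{1\le k\le n}\big(k+\delta_k(\mathcal U)^2/\gamma^2\big)$. For the class $\mathcal U^+$ on the doubled sample, and for every $n$,*
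$$T_n\ge\frac{\Psi_{n+1}}{18}\qquad\text{and}\qquad T_{4n+4}=O\big(\Psi_n\log^3(2/\gamma)\log(2m)\big).$$

The proof is in Appendix D. The widths thus determine the whole channel–depth curve, up to a constant factor in channels and logarithmic factors in depth.

## 5 Examples of Modules

Huang et al. suggest decision trees as non-differentiable modules. Here the lower bound holds within the natural class, with no enlargement. Our trees have axis-parallel splits and leaf values in $\{\pm1\}$.

**Theorem 5.1 [Decision trees].** *For trees with a fixed number of leaves on a fixed number of features, every sample that admits a $\gamma$-weak learner satisfies*
$$T_n=\tilde O\Big(\frac1{n\gamma^2}+\frac1\gamma\Big).$$
*Conversely, let $n\ge1$ and $\gamma=1/K$ for an integer $K\ge2$. There is a sample of $O(\gamma^{-4})$ points in $\mathbb R^4$ on which trees with at most 14 leaves satisfy*
$$T_n=\Omega\Big(\frac1{n\gamma^2}+\frac1\gamma\Big).$$

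The hard sample has $2K$ alternating stripes along one feature, and its other three features are irrelevant. No such tree has edge above $7\gamma$ under the uniform distribution, so $\gamma$ is the true edge of the problem up to a constant. A vote of $2K-1$ stumps fits the sample, yet every one-channel booster can be forced to use $\Omega(K^2)$ blocks.

**Theorem 5.2 [Boolean modules].** *Fix $d\ge1$. For all $n\ge1$ and $\gamma=1/K$ with $K\ge2$, there are a sample of size $O_d(n/\gamma^3)$ and a class of $\pm1$-valued modules, with at most $12\ell^{d+1}$ patterns on any $\ell$ points, such that*
$$\frac{1}{768\,n^{1/d}\gamma^2}<T_n=\tilde O\Big(\frac1{n^{1/d}\gamma^2}+n\Big).$$
*For $d=1$ the class has VC dimension at most 10, and its members can be realized as single threshold neurons on $\mathbb R^{16}$.*

**Corollary 5.3 [ReLU modules].** *Fix $d\ge2$. Let $\mathcal U$ consist of the functions $\frac13\max(0,\langle a,\xi\rangle+b)$ with $\|a\|_2=1$ and $|b|\le2$. For every $n$ there is a set $\Xi$ of $\mathrm{poly}(n)$ points in the unit ball of $\mathbb R^d$ on which $\mathcal U^+$, a class of modules with four ReLU units, satisfies*
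$$\Omega_d\Big(\frac1{n^{3/d}\gamma^2}\Big)\le T_n\le\tilde O\Big(\frac1{n^{3/d}\gamma^2}+n\Big).$$

Appendix E proves the lower bounds of this section, and Appendix F proves the upper bounds.

## 6 Conclusions and Future Works

Under a classical edge condition, $n$ linearly mixed channels reduce the $\gamma^{-2}$ depth of sequential boosting by about the squared $n$-width of the modules. In general no booster gains more.

Two questions remain. First, our tight lower bounds concern zero training error and exponential loss. Only Theorem 4.2 gives constant classification error, and we do not know the trade-off for Boolean modules at constant error. Second, a booster that inserts nonlinear operations of its own lies outside model (1). It would be interesting to know how many channels such operations can replace when their weights are bounded.

## References

- Alon, N., Gonen, A., Hazan, E., and Moran, S. Boosting simple learners. *TheoretiCS*, 2023.
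- Cortes, C., Gonzalvo, X., Kuznetsov, V., Mohri, M., and Yang, S. AdaNet: Adaptive structural learning of artificial neural networks. *ICML*, 2017.
- Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- da Cunha, A., Larsen, K. G., and Zou, L.-Y. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383, 2026.
- DeVore, R., Petrova, G., and Wojtaszczyk, P. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 2013.
- Dudley, R. M. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- Freund, Y. Boosting a weak learning algorithm by majority. *Inform. Comput.*, 1995.
- Freund, Y. and Schapire, R. E. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.
- Gu, M. and Eisenstat, S. C. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 1996.
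- He, K., Zhang, X., Ren, S., and Sun, J. Deep residual learning for image recognition. *CVPR*, 2016.
- Huang, F., Ash, J. T., Langford, J., and Schapire, R. E. Learning deep ResNet blocks sequentially using boosting theory. *ICML*, 2018.
- Kivinen, J. and Warmuth, M. K. Boosting as entropy projection. *COLT*, 1999.
- Matoušek, J. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.
- Mukherjee, I., Rudin, C., and Schapire, R. E. The rate of convergence of AdaBoost. *JMLR*, 2013.
- Nitanda, A. and Suzuki, T. Functional gradient boosting based on residual network perception. *ICML*, 2018.
- Siegel, J. W. and Xu, J. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inf. Theory*, 2022.
- Siegel, J. W. and Xu, J. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 2024.
- Spencer, J. Balancing games. *J. Combin. Theory Ser. B*, 1977.
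- Suggala, A. S., Liu, B., and Ravikumar, P. Generalized boosting. *NeurIPS*, 2020.
- Zozoulenko, N., Cass, T., and Gonon, L. Random feature representation boosting. *ICML*, 2025.

---

# Appendix

## A Proof for Lemma 3.2: one vector controls all channels

Call $z\in L_2(\nu)$ a *certificate* for a space $E$ if $s(f)=\langle z,Nf\rangle$ for all $f\in E$. If a certificate exists, its projection onto $W=N(E)$ is the shortest one.

In round $t$, the weak learner computes $W=N(E_{t-1})$ and the shortest certificate $z$ for $E_{t-1}$. If $z$ exists, $\|z\|\le1$ and $\dim W\le n$, it returns a module $h$ given by Definition 3.1. Otherwise it returns any module with edge at least $\gamma$. Such a module exists by the case $W=0$ of the definition.

We show by induction that $E_t$ has a certificate of squared norm at most $t\eta^2$, for all $t\le\eta^{-2}$. The zero vector certifies $E_0$. In round $t$, the induction hypothesis guarantees that $h$ satisfies (2). Let $r$ be the component of $Nh$ orthogonal to $W$.

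If $r=0$, then (2) gives $s(h)=\langle z,Nh\rangle$, and we put $z'=z$. Otherwise put
$$z'=z+\frac{s(h)-\langle z,Nh\rangle}{\|r\|^2}\,r.$$
Since $r\perp W$, the vector $z'$ still certifies $E_{t-1}$. Since $\langle r,Nh\rangle=\|r\|^2$, it also satisfies $\langle z',Nh\rangle=s(h)$. Hence it certifies $E_{t-1}+\operatorname{span}(h)$, and with it every subspace $E_t$ that the booster may keep. Finally, $z\perp r$ and (2) give $\|z'\|^2\le\|z\|^2+\eta^2$.

For $F\in E_T$, Cauchy–Schwarz now yields $s(F)\le\eta\sqrt T\|NF\|\le\|NF\|$. So $F$ makes a training error. ∎

## B Proofs for Theorems 4.1 and 4.2: lower bounds

In both theorems, every function in the span of the modules has a unique form
$$F(\xi,y)=s(F)\,y+(NF)(\xi).$$
The two examples above $\xi$ have margins $s(F)\pm(NF)(\xi)$. One of them is an error whenever $|(NF)(\xi)|\ge s(F)$. Thus $(s,N)$ is a signal–noise decomposition for any distribution $\nu$ on $\Xi$.

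Under any $D$, the edges of $\gamma y+u$ and $\gamma y-u$ average to $\gamma$. So one of the two has edge at least $\gamma$.

**Proof of Theorem 4.1.** Choose $\nu$ with $\delta_{n+1}(\mathcal U;\nu)=\delta$. Given $W$ and $z$, let $u_1\in\mathcal U$ maximize $|\langle z,u_1\rangle|$. The space $W+\operatorname{span}(u_1)$ has dimension at most $n+1$, so some $u_2\in\mathcal U$ lies at distance at least $\delta$ from it.

By the choice of $u_1$, there is $c\in[-1,1]$ with $\langle z,u_2\rangle=c\langle z,u_1\rangle$. Then $u=(u_2-cu_1)/4$ satisfies
$$\langle z,u\rangle=0,\qquad\operatorname{dist}(u,W)\ge\delta/4.$$
Both modules $\gamma y\pm u$ lie in $\mathcal U^+$ and satisfy (2) with $\eta=4\gamma/\delta$. Lemma 3.2 gives the depth bound.

For the loss, give $(\xi,y)$ the weight $\nu(\xi)/2$. Put $a=\|NF\|$ and $\zeta=\eta\sqrt T\le1$. Since $\mathbb E_\nu(NF)^{2j}\ge a^{2j}$ for all $j$, the loss satisfies
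$$e^{-s(F)}\,\mathbb E_\nu\cosh(NF)\ge e^{-\zeta a}\cosh a.$$
Let $\pi=(\frac{1+\zeta}2,\frac{1-\zeta}2)$. Jensen's inequality gives $\ln\cosh a\ge\zeta a-\mathrm{KL}(\pi\|(\frac12,\frac12))$. This divergence is at most the corresponding $\chi^2$ divergence, which is $\zeta^2$. The loss is therefore at least $e^{-\zeta^2}$. ∎

**Proof of Theorem 4.2.** Let $\nu$ be uniform. The linear functions form a space of dimension $n+1$. So for any $W$ of dimension at most $n$, some $u=\langle a,\xi\rangle$ with $\|a\|_1=1/2$ is orthogonal to $W$. It has $\langle z,u\rangle=0$ and
$$\operatorname{dist}(u,W)=\|a\|_2\ge\frac1{2\sqrt{n+1}}.$$
Hence (2) holds for $\gamma y\pm u$ with $\eta=2\gamma\sqrt{n+1}$.

At the stated depths, Lemma 3.2 gives $s(F)\le\|NF\|/2$. The function $NF$ is linear in independent signs, so $\mathbb E(NF)^4\le3\|NF\|^4$. By the Paley–Zygmund inequality, $|NF|\ge\|NF\|/2$ on at least $3/16$ of $\Xi$. Above each such point, at least one of the two examples is an error.

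With $n+1$ channels, the booster stores the modules separately. While their span contains no perfect classifier, it queries the distribution of Lemma 4.3, under which all of them have zero edge. The next module is then linearly independent of them. All modules lie in a space of dimension $n+2$ that contains $y$. So by round $n+2$ the span contains a perfect classifier, and the block of that round writes it to a channel. At most $n+1$ modules are ever stored. ∎

## C Proof for Theorem 4.4: the training error of ChannelBoost

### C.1 Proof for Lemma 4.3

Choose $\psi\in G$ with $y\psi\ge0$ and with maximal support, possibly empty. Its zero set $Z$ is nonempty, because $\psi$ makes an error.

Every $f\in G$ that does not vanish identically on $Z$ has a negative margin somewhere on $Z$. Otherwise $f+\lambda\psi$, for large $\lambda$, would contradict maximality. The convex function $\sum_{i\in Z}P(i)e^{-y_if(x_i)}$ therefore tends to infinity along every ray of $G|_Z$. It attains its minimum $e^{-\kappa}$ at some $\phi$.

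Stationarity at $\phi$ says that every function in $G$ has zero edge under $Q$, and (a) is immediate. For (b), zero edge of $\psi$ forces $Q'$ to be supported on $Z$. Hence
$$\mathrm{KL}(Q'\|P)-\mathrm{KL}(Q'\|Q)=\mathbb E_{Q'}[\kappa-y\phi]=\kappa.\qquad∎$$

### C.2 Distances between the distributions

Fix a stage that does not halt in step 2, and put $\phi_0=\psi_0=0$ and $\kappa_0=0$. Part (b) with $Q'=Q_j$ gives $\kappa_j=\mathrm{KL}(Q_j\|P)$.

Suppose $j'<j$, and either $j'=j-1$ or $R$ divides $j'$. Then $\phi_{j'},\psi_{j'}\in G_j$, because that pair has not yet been overwritten. Part (b) and the inequality $\|\sqrt Q-\sqrt{Q'}\|_2^2\le\mathrm{KL}(Q\|Q')$ give
$$\big\|\sqrt{Q_j}-\sqrt{Q_{j'}}\big\|_2^2\le\kappa_j-\kappa_{j'}.\tag{3}$$
In particular, $\kappa_j$ is nondecreasing. Also $\kappa_1>0$, since $h_1$ has different edges under $Q_0$ and $Q_1$. By (a), the final update of the stage is possible.

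### C.3 Few modules are admitted

We first show that an evicted anchor lies within $4\delta$ of the span of the others. In step 5 the measure $\mu_j$ has mass at most 4. So some space $W$ of dimension at most $k$ lies within $2\delta$ of every module in $L_2(\mu_j)$.

Let $M:\mathbb R^{2k}\to L_2(\mu_j)$ have the $2k$ anchors as its columns. Let $\Pi$ be the orthogonal projector onto $\{c:Mc\perp W\}$, a space of dimension at least $k$. Then
$$\sum_a\|M\Pi e_a\|^2=\|P_{W^\perp}M\Pi\|_F^2\le8k\delta^2,\qquad\sum_a\Pi_{aa}^2\ge\frac{(\operatorname{tr}\Pi)^2}{2k}\ge\frac k2.$$
Some index $a$ therefore has $\Pi_{aa}>0$ and $\|M\Pi e_a\|\le4\delta\,\Pi_{aa}$. Anchor $a$ has coefficient $\Pi_{aa}$ in $M\Pi e_a$, so it lies within $4\delta$ of the span of the others.

For the current set $\mathcal A$ of anchors, consider
$$\Phi=\frac{\sqrt{\det\operatorname{Gram}_{\mu_j}(\mathcal A)}}{(8\delta)^{|\mathcal A|}}.$$
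It starts at 1. It does not decrease when $\mu_j$ grows, since the Gram matrix grows in the semidefinite order. An admission increases it, and an eviction at least doubles it.

Each anchor has norm at most 2, so $\Phi\le\delta^{-2k}$. There are thus at most $2k\log_2(1/\delta)$ evictions, and at most $2k\log_2(2/\delta)\le J/2$ admissions.

### C.4 Progress when the mass never exceeds 4

In this case at least $J/2$ modules fail the test in step 5. For such a module $h_j$, subtract a combination of the anchors to obtain $r$ with $\|r\|_{L_2(\mu_j)}\le8\delta$.

The anchors have zero edge under $Q_{j-1}$. So $r$ has edge at least $\gamma$ under $Q_{j-1}$, while it has zero edge under $Q_j$. Both distributions are at most $\mu_j$ pointwise. Cauchy–Schwarz and (3) give
$$\gamma\le\sum_i|Q_{j-1}(i)-Q_j(i)|\,|r(x_i)|\le2\big\|\sqrt{Q_{j-1}}-\sqrt{Q_j}\big\|_2\|r\|_{L_2(\mu_j)}\le16\delta\sqrt{\kappa_j-\kappa_{j-1}}.$$
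Summing over these rounds,
$$\kappa_J\ge\frac{J\gamma^2}{512\,\delta^2}.\tag{4}$$

### C.5 Progress when the mass exceeds 4

Suppose the loop is left in round $j^*$. Put $B=\lceil\log_2k\rceil$. For $\ell\in\{1,R,2R,\dots,2^{B-1}R\}$, define pointwise
$$V_\ell=\Big(\sum_{1\le c\le j^*/\ell}\big(\sqrt{Q_{c\ell}}-\sqrt{Q_{(c-1)\ell}}\big)^2\Big)^{1/2},$$
where only $\ell=1$ is used if $B=0$. By (3), the sum telescopes to give $\|V_\ell\|_2^2\le\kappa_{j^*}$.

Write any $1\le j\le j^*$ as $aR+a'$ with $0\le a<k$ and $1\le a'\le R$. The binary expansion of $a$ leads from $0$ to $aR$ using at most one aligned increment of each length $2^bR$. At most $R$ unit increments then lead to $j$. Hence, pointwise,
$$\sqrt{\mu_{j^*}}\le\sqrt P+\sum_{0\le b<B}V_{2^bR}+\sqrt R\,V_1.$$
The left side has Euclidean norm above 2. Therefore
$$\kappa_{j^*}\ge(B+\sqrt R)^{-2}.\tag{5}$$

### C.6 Counting blocks

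A stage uses at most $J$ blocks and lowers $\ln L(F)$ by at least half the smaller of the bounds (4) and (5). Initially $L(F)=1$. So the loss is at most $\varepsilon$ within
$$J+\max\Big\{\frac{1024\,\delta^2}{\gamma^2},\ 2J(B+\sqrt R)^2\Big\}\ln\frac1\varepsilon$$
blocks. Since $J(B+\sqrt R)^2=O(k\log^3(2k/\delta))$, the theorem follows. ∎

## D Proof for Corollary 4.5: the trade-off

Let $T=T_n\ge1$ and $k=\min(n,T)$. During $T$ rounds the channels span at most $k$ dimensions. Lemma 3.2 depends only on this dimension, so the proof of Theorem 4.1 gives $\delta_{k+1}(\mathcal U)^2/\gamma^2\le16T$. Also $k+1\le2T$. Hence $\Psi_{n+1}\le18T$.

For the upper bound, let $k$ attain $\Psi_n$, so that $k\le1+\gamma^{-2}$. Apply Theorem 4.4 with $k+1$ in place of $k$, with $\delta=\max(\delta_k(\mathcal U),\gamma)$ and $\varepsilon=1/(2m)$. ∎

## E Proofs for the lower bounds of Section 5

### E.1 Boolean modules

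**The sample.** By Bertrand's postulate, choose a prime $q$ with $(6n)^{1/d}\le q\le2(6n)^{1/d}$. The sample consists of all points
$$x=(j,\xi,\tau,\omega)\in[2K]\times\mathbb F_q^d\times[K^2]\times\{\pm1\},\qquad y=(-1)^j.$$
Its size is $4K^3q^d=O_d(nK^3)$. For $I\in[K]$, *pair $I$* is the set of points with $\lceil j/2\rceil=I$.

**The modules.** Consider the hyperplanes
$$H=\{\xi:\xi_d=a_1\xi_1+\dots+a_{d-1}\xi_{d-1}+b\},\qquad a\in\mathbb F_q^{d-1},\quad 1\le b\le\lfloor q/2\rfloor.$$
Their number is $n'=q^{d-1}\lfloor q/2\rfloor\ge q^d/3\ge2n$. For $\theta\in\{0,\dots,K^2\}$, let $\chi_\theta(\tau)=\operatorname{sign}(\tau-\theta-\frac12)$. A module is indexed by $I,H,\theta$ and a sign $\beta$:
$$h(x)=\begin{cases}(-1)^j&\text{on pair }I,\\ \beta\,\chi_\theta(\tau)&\text{off pair }I,\text{ if }\xi\in H,\\ \beta\,\omega&\text{otherwise.}\end{cases}$$

**The decomposition.** Let $\nu$ be uniform on the pairs $(\xi,\tau)$. Define $s(F)=\mathbb E[yF]$ and $(NF)(\xi,\tau)=\mathbb E_{j,\omega}F$, with uniform averages. For a module,
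$$\mathbb E_{j,\omega}[yh]=\frac1K\ \text{ at every }(\xi,\tau),\qquad Nh=\beta\Big(1-\frac1K\Big)\mathbf 1_H\chi_\theta.$$
By linearity, $s(F)\pm NF=\mathbb E_{j,\omega}[(1\pm y)\,yF]$ pointwise. If $F$ makes no error, both quantities are positive everywhere, so $s(F)>\|NF\|$.

**The decomposition is slow.** Fix $D$, $W$ and $z$. For each $H$, the sequence $\langle z,\mathbf 1_H\chi_\theta\rangle$ ends at the negative of its first value. Its steps are at most $\|\chi_{\theta+1}-\chi_\theta\|=2/K$. So for some $\theta_H$, the function $u_H=\mathbf 1_H\chi_{\theta_H}$ satisfies $|\langle z,u_H\rangle|\le1/K$.

Each hyperplane has measure $1/q$. Parallel hyperplanes are disjoint, and any other two meet in measure $1/q^2$. The Gram matrix of the indicators $\mathbf 1_H$ is therefore $q^{-2}\mathbf 1\mathbf 1^\top$ plus a block-diagonal matrix with blocks $q^{-1}\mathrm{Id}-q^{-2}\mathbf 1\mathbf 1^\top$ of order $\lfloor q/2\rfloor$. All its eigenvalues are at least $1/(2q)$.

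The Gram matrix of the $u_H$ is the entrywise product of this matrix with the Gram matrix of the $\chi_{\theta_H}$, which has unit diagonal. By the Schur product theorem, its eigenvalues are also at least $1/(2q)$.

The sum of the squared distances from the $u_H$ to $W$ is at least the sum of the $n'-n$ smallest eigenvalues. So some $H$ has
$$\operatorname{dist}(u_H,W)^2\ge\frac{n'-n}{2qn'}\ge\frac1{4q}.$$

Choose a pair $I$ of $D$-mass at least $1/K$, and use this $H$ and $\theta_H$. The edges for the two signs $\beta$ average to the mass of pair $I$. So one sign gives edge at least $\gamma$. For either sign,
$$|s(h)-\langle z,Nh\rangle|\le\frac2K,\qquad\operatorname{dist}(Nh,W)\ge\frac1{4\sqrt q}.$$
Thus (2) holds with $\eta=8\sqrt q/K$, and Lemma 3.2 gives
$$T_n>\frac{K^2}{64q}\ge\frac{K^2}{768\,n^{1/d}}.$$

**Growth function.** Fix $\ell$ points. The *trace* of $H$ is the set of these points whose $\xi$ lies in $H$. A nonempty trace is determined by the affine hull of its $\xi$-coordinates. That hull is spanned by any one of its points and at most $d-1$ others. Each point thus lies in at most $\ell^{d-1}$ traces, so the sizes of the distinct traces sum to at most $\ell^d$.

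On a trace of size $a\ge1$, the thresholds give at most $2a$ patterns. Call a module with its first case deleted a *background function*. The background functions have at most $2(1+2\ell^d)\le6\ell^d$ patterns. The choice of $I$ multiplies this by at most $\ell+1\le2\ell$.

**Threshold neurons.** For $d=1$, the VC dimension is at most 10 because $12\cdot11^2<2^{11}$. Regard $\xi$ as an integer in $[q]$, so that $H=\{b\}$, and write $i=\lceil j/2\rceil$. Then
$$h(x)=\operatorname{sign}\Big((-1)^j+4\beta(i-I)^2\big[4K^2(\xi-b)^2\omega+\tau-\theta-\tfrac12\big]\Big).$$
The argument is linear in 16 fixed features: $(-1)^j$ and the products of $\{1,i,i^2\}$ with $\{\omega,\xi\omega,\xi^2\omega,\tau,1\}$. ∎

### E.2 Decision trees

For $d=1$, each module above is a tree. It first splits on $j$ into the two stripes of pair $I$ and two outer regions. Each outer region splits into $\xi<b$, $\xi=b$ and $\xi>b$, and each of these splits once more on $\omega$ or $\tau$. This gives at most 14 leaves.

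Use the construction with $\min(n,K)$ in place of $n$. The sample has size $O(K^4)$, and $T_n=\Omega(K^2/n)$ when $n\le K$. Moreover, a perfect vote must split each of the $2K-1$ boundaries between stripes, and each tree has at most 13 splits. So $T_n\ge(2K-1)/13$ for every $n$.

Each leaf contributes at most $1/(2K)$ to the edge under the uniform distribution. This gives the bound $7\gamma$ stated after Theorem 5.1. ∎

### E.3 ReLU modules

Siegel & Xu (2024) prove that the closed absolutely convex hull of $\mathcal U$ has Kolmogorov $k$-width $\Omega_d(k^{-3/(2d)})$ in $L_2$ of the uniform distribution on the ball. A set and this hull have equal widths.

Since $\mathcal U$ is Lipschitz in its parameters, it has a net of size $\mathrm{poly}(n)$ whose $(n+1)$-width is at least half that of $\mathcal U$. A finite set with Gram matrix $\Gamma$ is linearly isometric to the columns of $\Gamma^{1/2}$, and
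$$\|\Gamma^{1/2}-\hat\Gamma^{1/2}\|\le\|\Gamma-\hat\Gamma\|^{1/2}.$$
By Hoeffding's inequality, $\mathrm{poly}(n)$ random points give an empirical Gram matrix $\hat\Gamma$ within any prescribed inverse polynomial of $\Gamma$. On such a set $\Xi$ we have $\delta_{n+1}(\mathcal U)^2=\Omega_d(n^{-3/d})$, and Theorem 4.1 applies. The modules have four units because $y=\max(0,y)-\max(0,-y)$. ∎

## F Proofs for the upper bounds of Section 5

For $n<4$, all three bounds follow from AdaBoost. For $n\ge4$ we apply Theorem 4.4 with $\varepsilon=1/(2m)$ and $k=\lfloor n/4\rfloor$. For trees we cap $k$ at $\lceil1/\gamma\rceil$. It remains to bound the widths. Fix a distribution $D$ and $\rho\in(0,1]$.

### F.1 Decision trees

We use the usual dyadic decomposition of boxes. Let there be $p$ features and $\Lambda$ leaves. Using quantiles, partition each axis into at most $2/\rho+1$ intervals, each a single point or of marginal mass at most $\rho$. Pad their number to $2^b$, with $b=O(\log(2/\rho))$, and group them dyadically.

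The products of dyadic intervals form $(b+1)^p$ partitions of $\mathbb R^p$. So at most $(b+1)^p/\rho$ of these dyadic boxes have mass above $\rho$. Let $W$ be the span of their indicators.

After removing mass at most $2p\rho$, a leaf is a disjoint union of at most $(2b)^p$ dyadic boxes. Dropping those of mass at most $\rho$ shows that every tree lies within squared distance $\Lambda(2p+(2b)^p)\rho$ of $W$. Hence
$$\delta_k^2=O_{p,\Lambda}\big(k^{-1}\log^{2p}(2k)\big).\qquad∎$$

### F.2 Boolean modules

We recall the covering argument of Dudley (1978). Suppose a Boolean class has $O(\ell^d)$ patterns on any $\ell$ points. If $a\ge2$ of its members pairwise disagree with probability above $\rho$, then $\ell=\lceil2\rho^{-1}\ln a\rceil$ random points distinguish all of them with positive probability. Thus $a=O(\ell^d)$. Under any distribution, the class therefore has a cover at disagreement $\rho$ of size
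$$C(\rho)=O_d\big((\rho^{-1}\log(2/\rho))^d\big).$$

Write a module from Appendix E.1 as $h=u+\mathbf 1_Iy-\mathbf 1_Iu$, where $u$ is a background function and $\mathbf 1_I$ indicates pair $I$. Let $p_I$ be the mass of that pair. Let $W$ be spanned by a $\rho$-cover of the background functions under $D$, together with the following functions for each $I$ with $p_I>\rho$:

- the function $\mathbf 1_Iy$;
- the functions $\mathbf 1_Iu'$, where $u'$ ranges over a $(\rho/p_I)$-cover under $D$ conditioned on pair $I$.

There are at most $1/\rho$ such pairs, and $\sum_Ip_I^d\le1$. So $\dim W=O_d((\rho^{-1}\log(2/\rho))^d)$.

The function $u$ lies within $2\sqrt\rho$ of $W$. So does $\mathbf 1_I(y-u)$, by the conditional cover if $p_I>\rho$, and by its small support otherwise. Hence
$$\delta_k^2=O_d\big(k^{-1/d}\log(2k)\big).\qquad∎$$

### F.3 ReLU modules

We control angles and disagreements together, an idea used by Matoušek (1996). Up to a factor of at most 1, a member of $\mathcal U$ is $\max(0,\langle\theta,\tilde\xi\rangle)$, where $\tilde\xi=(\xi,1)$ and $\theta$ is a unit vector in $\mathbb R^{d+1}$.

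Homogeneous halfspaces in $\mathbb R^{d+1}$ have $O_d(\ell^d)$ patterns on $\ell$ points. Take a $\rho$-cover of them under the equal mixture of the law of $\tilde\xi$ and the uniform distribution on the sphere. For every $\theta$, some center $\theta_0$ satisfies $\|\theta-\theta_0\|\le2\pi\rho$, and the two halfspaces disagree on $D$-mass at most $2\rho$.

The neuron equals $\mathbf 1\{\langle\theta_0,\tilde\xi\rangle>0\}\langle\theta,\tilde\xi\rangle$ outside the disagreement set. On that set the two differ by at most $\|\theta-\theta_0\|\,\|\tilde\xi\|=O(\rho)$. The squared error is thus $O(\rho^3)$, and the approximants span at most $(d+1)C(\rho)$ dimensions. Hence
$$\delta_{k+1}(\mathcal U^+)^2\le\delta_k(\mathcal U)^2=O_d\big(k^{-3/d}\log^3(2k)\big).\qquad∎$$
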